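# Checking Testable Conditions Before Reporting Imbens–Manski Intervals, with Application to Bounds Based on Missing Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on a partially identified parameter often come with a testable condition: the lower bound cannot exceed the upper bound. Jiang and Ding (2018), who bound HIV prevalence using recorded types of nonresponse, check this condition in every subpopulation and then report an Imbens–Manski confidence interval. The check selects samples. Moreover, it can fail only if the estimated bounds can cross, a case that the usual justification of the interval leaves out. We study both issues for jointly normal estimators with known variances and confidence level $1-\alpha>1/2$. Suppose that, in each of several independent subpopulations, the covariance of the two estimated bounds is at most the smaller of their variances. We prove that the interval then keeps its level conditional on passing all the checks. For any other covariance matrix, the conditional coverage can tend to zero as the number of subpopulations grows. Without the checks and without any restriction on the covariance, we characterize the worst-case error rate for $\alpha\le 0.158$. It exceeds $\alpha$ by a factor of at most $1.0674\ldots$, and this constant is sharp as $\alpha\to0$. The bounds based on missing types always satisfy our covariance condition. With finitely many subpopulations, nondegenerate proportions and no near ties within either bound, their interval is therefore uniformly valid in large samples, both unconditionally and given the checks at the time point of interest.

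## 1. An introduction to testable bounds and their confidence intervals

When outcomes are missing not at random, the data usually determine only bounds on the parameter of interest (Manski, 2003). Additional assumptions narrow these bounds, and sometimes make the model refutable. In surveys of HIV status, Arpino, De Cao and Peracchi (2014) exploited the fact that infection is permanent. Jiang and Ding (2018) added the assumption that one type of nonresponse is unrelated to infection. Their model is compatible with the data exactly when their lower bound does not exceed their upper bound. They advised checking this inequality before reporting results, did so in each subpopulation of a Malawian survey, and reported the confidence interval of Imbens and Manski (2004).

Does the interval have its stated coverage among the samples that pass the check? There are two reasons for doubt.

First, a preliminary check can distort later inference (Leeb and Pötscher, 2005). De Chaisemartin and D'Haultfœuille (2024) used the Gaussian correlation inequality to show that many specification tests are harmless when the model is true. That argument needs symmetric convex acceptance regions. The check here is one-sided, and the estimated bounds are not centered at the parameter.

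Second, the interval itself is in question. Stoye (2009) showed that its justification relies on superefficiency: when the true bounds are close, their distance must be estimated with error $o_p(n^{-1/2})$. This holds when the estimates are ordered by construction, but then there is nothing to check. Stoye (2009, 2020) and Andrews and Kwon (2024) constructed other intervals for estimates that can cross. Later work typically either assumes ordered estimates (Bugni et al., 2024) or switches to one of these alternatives (Ji, Lei and Spector, 2023). To our knowledge, neither the coverage of the original interval after the check nor its worst-case coverage without superefficiency has been determined.

We address both questions in the normal model that describes large samples. Section 3 gives a covariance condition under which checking any number of independent subpopulations is harmless, and shows that the condition cannot be weakened. Section 4 shows that, without the check, superefficiency matters very little: a nominal 95% interval covers with probability at least 94.66% for every covariance matrix. Section 5 applies the results to the bounds based on missing types, allowing the lower and upper bounds to touch. The supplementary material at the end contains all proofs.

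## 2. Bounds whose estimates can cross

### 2.1 Bounds and testable conditions with missing types

We first recall the model of Jiang and Ding (2018). Fix a time point $t$, and consider the people alive at that time. Let $Y_t$ be the binary infection status. Let $R_t=1$ if it is observed, $R_t=0$ if it is missing for a reason unrelated to infection, and $R_t=-1$ if it is missing for another reason. There are $K$ subpopulations with known proportions $w_k$ and prevalences $\pi_k$. The parameter of interest is $\pi=\sum_k w_k\pi_k$.

**Assumption 1.** In subpopulation $k$, the prevalence among people with $R_t=0$ equals $\pi_k$.

**Assumption 2.** The infection status of a living person never decreases over time.

Let $\underline Y$ indicate a positive test at or before time $t$, and let $1-\overline Y$ indicate a negative test at or after time $t$. Assumption 2 gives $\underline Y\le Y_t\le\overline Y$. Call the people with $R_t\ne0$ group 1 and those with $R_t=0$ group 2. Write $L_k(j)$ and $U_k(j)$ for the means of $\underline Y$ and $\overline Y$ in group $j$ of subpopulation $k$. Both groups have prevalence $\pi_k$, so

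$$
L_k=\max\{L_k(1),L_k(2)\}\le\pi_k\le\min\{U_k(1),U_k(2)\}=U_k. \tag{2.1}
$$

These are the sharp bounds in Theorem 2 of Jiang and Ding (2018). Sample proportions give estimators $\widehat L_k$ and $\widehat U_k$. The sample passes the check of the testable conditions on the event

$$
\mathcal E=\{\widehat L_k\le\widehat U_k\text{ for }k=1,\ldots,K\}. \tag{2.2}
$$

**Example 1.** Suppose that $K=1$ and $t$ is the last time point. In group 1, 5% test positive and 90% test negative. The remaining 5% are infected and have always refused testing. In group 2, 10% tested positive earlier and the others are uninfected. Both assumptions hold with $\pi=0.10$, and the two groups give bounds $[0.05,0.10]$ and $[0.10,1]$. The active lower and upper bounds coincide, but are estimated from different people. Superefficiency fails, and the probability of passing the check tends to $1/2$.

### 2.2 The confidence interval and the normal model

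Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and write $\bar\Phi=1-\Phi$. Throughout, $0<\alpha<1/2$. For every real $d$, define $C(d)$ by

$$
\bar\Phi\{C(d)\}+\bar\Phi\{C(d)+d\}=\alpha. \tag{2.3}
$$

Given estimators $\widehat L$ and $\widehat U$ of the overall bounds, with standard errors $\sigma_L$ and $\sigma_U$, the Imbens–Manski interval is

$$
\mathrm{CI}=\big[\widehat L-\widehat C\sigma_L,\ \widehat U+\widehat C\sigma_U\big],
\qquad
\widehat C=C\left\{\frac{\widehat U-\widehat L}{\max(\sigma_L,\sigma_U)}\right\}. \tag{2.4}
$$

As in the formula of Jiang and Ding (2018), a negative estimated width is not replaced by zero.

Sections 3 and 4 use the following *normal model*, in which the weights $w_k$ are absorbed into the estimators. The pairs $(\widehat L_k,\widehat U_k)$ are independent across $k$. Each is bivariate normal, possibly singular, with positive variances and means $L_k\le U_k$. The sums $\widehat L=\sum_k\widehat L_k$ and $\widehat U=\sum_k\widehat U_k$ have means $L$ and $U$ and known standard deviations $\sigma_L$ and $\sigma_U$. The parameter $\pi$ is any point of $[L,U]$.

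## 3. Coverage after checking the testable conditions

The effect of the check depends on the following condition.

**Assumption 3.** For every $k$,

$$
\operatorname{cov}(\widehat L_k,\widehat U_k)\le\min\{\operatorname{var}(\widehat L_k),\operatorname{var}(\widehat U_k)\}. \tag{3.1}
$$

Assumption 3 says that a larger estimated width predicts neither a higher lower bound nor a lower upper bound. It holds for estimators from separate samples, and for estimators with equal variances. Superefficiency corresponds to the special case in which the covariance equals both variances.

**Theorem 1.** *Consider the normal model.*

*(a) Under Assumption 3, for every $K$, all $L_k\le U_k$ and every $\pi\in[L,U]$,*

$$
\operatorname{pr}(\pi\in\mathrm{CI}\mid\mathcal E)\ge1-\alpha.
$$

*(b) Suppose that all pairs have the same fixed covariance matrix, which violates (3.1), and that $L_k=U_k$ for every $k$. Then $\operatorname{pr}(\pi\in\mathrm{CI}\mid\mathcal E)\to0$ as $K\to\infty$.*

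Thus (3.1) describes exactly the covariance matrices for which the check is harmless with any number of subpopulations. Part (a) needs no adjustment of the interval, although the probability of passing can be as small as $2^{-K}$.

Under Assumption 3, passing the check has two opposing effects. It moves the estimated bounds outward, which helps coverage. It also lowers the critical value $\widehat C$, which hurts coverage. Either effect can dominate at one end of the interval in a given sample. Theorem 1 shows that their balance never takes coverage below $1-\alpha$.

Without Assumption 3, even one check can cause a visible loss.

**Example 2.** Let $K=1$, $\pi=L=U=0$, $\widehat L=Z/2$ and $\widehat U=Z$, where $Z$ is standard normal. Take $\alpha=0.05$. The check passes when $Z\ge0$. The interval then misses $\pi$ when $Z>x$, where $\bar\Phi(x)+\bar\Phi(1.5x)=0.05$. This gives $x\approx1.70$ and conditional coverage $1-2\bar\Phi(x)\approx91.1\%$. The unconditional coverage is about $95.5\%$.

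## 4. Coverage without checking the testable conditions

### 4.1 Two cases with no loss of coverage

Now suppose that the interval is always reported. Only the overall pair $(\widehat L,\widehat U)$ matters.

**Theorem 2.** *In the normal model, $\operatorname{pr}(\pi\in\mathrm{CI})\ge1-\alpha$ for every $\pi\in[L,U]$ if either (a) $L=U$, or (b) $\operatorname{cov}(\widehat L,\widehat U)\le\min(\sigma_L^2,\sigma_U^2)$.*

Assumption 3 implies condition (b). Condition (a) allows every covariance matrix, so point identification itself causes no undercoverage. A loss requires a positive width, unequal standard errors, and a correlation greater than the ratio of the smaller standard error to the larger.

### 4.2 The worst case over all covariance matrices

For $e\in\mathbb R$ and $0<\sigma\le1$, let $x$ and $y$ be the unique solutions of

$$
\bar\Phi(x)+\bar\Phi\{e+(2-\sigma)x\}=\alpha,
\qquad
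\bar\Phi(y-e)+\bar\Phi(\sigma y)=\alpha. \tag{4.1}
$$

Define

$$
\beta(e,\sigma)=\bar\Phi(x)+\bar\Phi(y),
\qquad
\alpha^\dagger=\sup_{e\ge0,\ 0<\sigma\le1}\beta(e,\sigma).
$$

**Theorem 3.** *Let $\alpha\le\bar\Phi(1)=0.1586\ldots$. The supremum of $\operatorname{pr}(\pi\notin\mathrm{CI})$ over all normal models and all $\pi\in[L,U]$ equals $\alpha^\dagger$. Moreover,*

$$
\alpha<\alpha^\dagger\le c_0\alpha,
\qquad
\lim_{\alpha\to0}\frac{\alpha^\dagger}{\alpha}=c_0,
\qquad
c_0=\frac{\tau}{2}+\frac1{2\tau^2}=1.06744\ldots,
$$

*where $\tau=1.83928\ldots$ is the real root of $\tau^3=\tau^2+\tau+1$.*

The first inequality agrees with Stoye's (2009) conclusion that some condition beyond joint normality is needed for exact validity. The second shows how little is lost when no such condition is imposed. The worst cases can be taken to have perfectly correlated estimators, with $\pi$ at the more precisely estimated bound.

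**Example 3.** Let $\pi=L=0$, $\widehat L=0.8Z$ and $\widehat U=0.6+Z$. For $\alpha=0.05$, equation (4.1) with $(e,\sigma)=(0.6,0.8)$ gives $x\approx1.688$, $y\approx2.514$ and an error rate of about $0.05165$. Together with Theorem 3, this places the worst-case coverage of a nominal 95% interval between 94.66% and 94.84%.

It is essential to keep negative widths in (2.4). If they are replaced by zero, the unconditional error rate in Example 2 becomes $\bar\Phi(x)+0.025\approx0.070$, and the conclusions of Theorems 2 and 3 both fail.

## 5. Application to bounds based on missing types

We return to Section 2.1. The subpopulations supply independent samples, each consisting of $n_k$ independent and identically distributed units. Following Jiang and Ding (2018), we treat $w_k=n_k/n$ as fixed, where $n=\sum_k n_k$. Let $\widehat q_k$ and $\widehat r_k$ be the groups attaining the sample maximum and minimum in (2.1), and let $n_{kj}$ be the group sizes. We compute (2.4) from $\widehat L=\sum_kw_k\widehat L_k$ and $\widehat U=\sum_kw_k\widehat U_k$, with estimated variances

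$$
\widehat\sigma_L^2=\sum_k\frac{w_k^2\widehat L_k(1-\widehat L_k)}{n_{k\widehat q_k}},
\qquad
\widehat\sigma_U^2=\sum_k\frac{w_k^2\widehat U_k(1-\widehat U_k)}{n_{k\widehat r_k}}.
$$

The covariance condition comes from the structure of the bounds. If the two active bounds belong to different groups, their estimators are asymptotically independent. If they belong to the same group, then $\underline Y\le\overline Y$ gives, within that group,

$$
\operatorname{cov}(\underline Y,\overline Y)=L_k(1-U_k)\le\min\{L_k(1-L_k),U_k(1-U_k)\}. \tag{5.1}
$$

Therefore (3.1) holds in both cases.

**Theorem 4.** *Fix $K$, $\delta>0$ and a sequence $\delta_n$ with $\sqrt n\,\delta_n\to\infty$. Let $\mathcal P_n$ contain the designs and distributions that satisfy Assumptions 1 and 2 and, for every $k$,*

1. *$w_k$, $L_k$, $1-U_k$ and both group probabilities are at least $\delta$;*
2. *$|L_k(1)-L_k(2)|\ge\delta_n$ and $|U_k(1)-U_k(2)|\ge\delta_n$.*

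*Then*

$$
\liminf_{n\to\infty}\inf_{\mathcal P_n}\operatorname{pr}(\pi\in\mathrm{CI}\mid\mathcal E)\ge1-\alpha,
\qquad
\liminf_{n\to\infty}\inf_{\mathcal P_n}\operatorname{pr}(\pi\in\mathrm{CI})\ge1-\alpha.
$$

Theorem 4 places no lower limit on the widths $U_k-L_k$. The testable conditions may bind, as in Example 1, or nearly bind at any rate, in any of the subpopulations. The reported interval is unchanged, but its guarantee now includes the decision to report it.

Condition 2 is a uniform version of the uniqueness condition in Theorem 3 of Jiang and Ding (2018), and it cannot be dropped. To see this, take $K=1$, equal group probabilities and $0<L_1(1)=L_1(2)=\pi<U_1$. The check passes with probability tending to one. The lower confidence limit is asymptotically the larger of two independent one-sided limits, so the coverage tends to $(1-\alpha)^2$. Such ties call for methods like those of Chernozhukov, Lee and Rosen (2013).

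## 6. Discussion

Our results suggest inspecting the covariance of the estimated bounds before deciding whether a check of their order needs a correction. In the normal model, no correction is needed under (3.1). Otherwise, selecting on the order of the estimates can do far more harm than the failure of superefficiency.

All our guarantees assume that the population bounds are ordered. They give no protection when a false model happens to pass the check. Also, the event $\mathcal E$ involves independent subpopulations at the time point of interest. Checks at other time points reuse the same people, and Theorem 4 does not cover conditioning on them. Nor does it cover conditioning on a significance test that tolerates small negative widths. We leave these extensions open.

## Supplementary material

### S1. Preliminaries

Write $z=\Phi^{-1}(1-\alpha)>0$. For $x>z$, define $x^*>z$ by $\bar\Phi(x)+\bar\Phi(x^*)=\alpha$. The map $x\mapsto x^*$ is a decreasing involution of $(z,\infty)$ that preserves the measure $\phi(x)\,dx$.

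Put $C^*(d)=C(d)+d$, so that $C^*(d)=\{C(d)\}^*$. Differentiating (2.3) gives

$$
C'=-\frac{\phi(C^*)}{\phi(C)+\phi(C^*)}.
$$

Hence $C$ decreases to $z$, $C^*$ increases, $C$ is strictly convex, and $C'\ge-1/2$ on $[0,\infty)$. Equation (2.3) also gives

$$
x>C(d)\iff x>z\ \text{ and }\ x+d>x^*. \tag{S1}
$$

Because $\bar\Phi$ is convex on $(0,\infty)$,

$$
\bar\Phi\{C(d)+a\}+\bar\Phi\{C(d)+d-a\}\le\alpha
\qquad(0\le a\le d). \tag{S2}
$$

We use two elementary forms of the variation diminishing property of the normal family (Karlin, 1968). In both, $Z$ is standard normal and $s\ge0$.

**Lemma S1.** *Let $H$ be bounded and measurable, with $H\le0$ on $[0,\infty)$. Suppose that $H(e)>0$ implies $H(e')>0$ for all $e'<e$. If $E\{H(sZ)\}\le0$, then $E\{H(\mu+sZ)\}\le0$ for all $\mu\ge0$.*

*Proof.* The claim is immediate if $s=0$ or $H\le0$ everywhere. Otherwise, let $e_0=\sup\{e:H(e)>0\}$, and let $\ell$ be the likelihood ratio of $N(\mu,s^2)$ to $N(0,s^2)$. Since $\ell$ is nondecreasing, $H(e)\ell(e)\le H(e)\ell(e_0)$ for all $e$. Integrate against $N(0,s^2)$. $\square$

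**Lemma S2.** *Let $A,B\ge0$ be random variables with $(A,B)$ independent of $Z$. On any compact interval, the function $\mu\mapsto\operatorname{pr}(\mu+sZ\notin[-A,B])$ attains its maximum at an endpoint.*

*Proof.* If $s=0$, the function is nonincreasing for $\mu\le0$ and nondecreasing for $\mu\ge0$. Otherwise rescale so that $s=1$. The derivative is

$$
\phi(\mu)\,E\{\exp(\mu B-B^2/2)-\exp(-\mu A-A^2/2)\}.
$$

The expectation is nondecreasing in $\mu$, so the derivative can change sign only from negative to positive. $\square$

Finally, the reflection $(\widehat L_k,\widehat U_k,\pi)\mapsto(-\widehat U_k,-\widehat L_k,-\pi)$ exchanges the two bounds. It preserves the normal model, Assumption 3, the event $\mathcal E$ and the coverage event.

### S2. Proof of Theorem 1

**Step 1: reduction to an endpoint.** Let $D_k=\widehat U_k-\widehat L_k$ and $D=\sum_kD_k$. Define

$$
\lambda_k=-\operatorname{cov}(\widehat L_k,D_k)/\operatorname{var}(D_k),
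$$

with $\lambda_k=0$ if $D_k$ is constant. Assumption 3 gives $0\le\lambda_k\le1$. Put

$$
A=\sum_k\lambda_kD_k,\qquad B=D-A,\qquad N=\widehat L+A=\widehat U-B.
$$

The normal variable $N$ is uncorrelated with every $D_k$, and hence independent of $(D_1,\ldots,D_K)$. On $\mathcal E$ we have $A,B\ge0$, and

$$
\mathrm{CI}=[N-A-\widehat C\sigma_L,\ N+B+\widehat C\sigma_U].
$$

Lemma S2, applied conditionally on $\mathcal E$, shows that the error rate is largest at $\pi=L$ or $\pi=U$. By reflection, translation and scaling, we may take $\pi=L=0$ and $\sigma_L=1$.

Let $s$ and $g$ be the standard deviations of $N$ and $A$. Then $s^2+g^2=1$ and $s\le\sigma_U$. Write $X=\widehat L$, which is standard normal. On $\mathcal E$ we have $D\ge0$, and hence $\widehat C\ge C(D)$. On $\mathcal E$, noncoverage therefore implies the event

$$
\mathcal N=\{X>C(D)\}\cup\{X+F(D)<0\},
\qquad F(d)=d+sC(d).
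$$

On $[0,\infty)$, the function $F$ is nonnegative and has derivative at least $1-s/2$. It suffices to prove $\operatorname{pr}(\mathcal N\mid\mathcal E)\le\alpha$.

**Step 2: a bound given the estimated widths.** Write $N=E(N)+sZ$ and $A=E(A)+gT$, where $Z$ and $T$ are standard normal and $Z$ is independent of $(T,D_1,\ldots,D_K)$. Then $X=sZ-gT$, and

$$
\mathcal N=\{sZ>C(D)+gT\}\cup\{-sZ>sC(D)+D-gT\}.
$$

Since $s\le1$, inequality (S2) gives

$$
\operatorname{pr}(\mathcal N\mid T,D_1,\ldots,D_K)\le\alpha
\quad\text{whenever }0\le gT\le D. \tag{S3}
$$

On $\mathcal E$ we always have $gT\le A\le D$, because $E(A)\ge0$. This finishes the proof if $g=0$. From now on, $g>0$.

**Step 3: reduction to a single check.** Regress each width on $T$:

$$
D_k=V_k+c_kT,\qquad c_k=\lambda_k\operatorname{var}(D_k)/g\ge0.
$$

The vector $V=(V_1,\ldots,V_K)$ is independent of $(Z,T)$. Also,

$$
c:=\sum_kc_k\ge\sum_k\lambda_k^2\operatorname{var}(D_k)/g=g.
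$$

Condition on $V$. The event $\mathcal E$ is then either empty or of the form $\{T\ge t_0\}$ with $t_0$ finite. In the latter case, $D=d_0+c(T-t_0)$ for some $d_0\ge0$. If $t_0\ge0$, inequality (S3) applies throughout $\mathcal E$.

Suppose that $t_0<0$, and put $W=T-t_0+gX$. Since $\operatorname{cov}(T,X)=-g$, the variable $W$ is independent of $X$ and has distribution $N(-t_0,s^2)$. In these variables,

$$
\mathcal E=\{X\le W/g\},\qquad D=d_0+c(W-gX). \tag{S4}
$$

Keep $d_0,c,g,s$ fixed, and use (S4) to define, for every real $e$,

$$
H(e)=\operatorname{pr}(\mathcal N\cap\mathcal E\mid W=e)-\alpha\Phi(e/g).
$$

We must show that $E\{H(W)\}\le0$. Since $W$ has positive mean, it is enough to verify the three hypotheses of Lemma S1.

**Step 4: the hypotheses of Lemma S1.** First, replace $W$ in (S4) by $T+gX$, which has distribution $N(0,s^2)$. Then $\mathcal E$ becomes $\{T\ge0\}$, on which $D=d_0+cT\ge gT\ge0$. The calculation giving (S3) applies, so $E\{H(sZ)\}\le0$.

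Second, let $e\ge0$. Put $d=d_0+ce\ge0$ and $\xi=e/g\ge0$, so that $D=d-cgX$. If $X>C(D)$, then $X>0$ and $D\le d$, so $X>C(d)$. If $X+F(D)<0$ on $\mathcal E$, then $X<0$ and

$$
|X|>F(d+cg|X|)\ge F(d)+(1-s/2)cg|X|\ge F(d)+(1-s)|X|.
$$

The last inequality uses $cg\ge1-s^2$ and $(1-s/2)(1+s)\ge1$. Thus $s|X|>F(d)\ge sC^*(d)$, which implies $X<-C^*(d)$. We have shown that

$$
\mathcal N\cap\mathcal E\subseteq\{X<-C^*(d)\}\cup\{C(d)<X\le\xi\}.
$$

If $\xi\le C(d)$, the right side has probability at most $\alpha/2\le\alpha\Phi(\xi)$. Otherwise, it has probability $\alpha-\bar\Phi(\xi)\le\alpha\Phi(\xi)$. Hence $H(e)\le0$.

Third, let $e<0$ and $\xi=e/g$. On $\mathcal E$ we have $X<0$, so $\mathcal N$ reduces to

$$
X+F\{d_0+cg(\xi-X)\}<0. \tag{S5}
$$

Take $\xi'<\xi$. Couple the standard normal distributions truncated above at $\xi$ and $\xi'$ by

$$
\Phi(X')/\Phi(\xi')=\Phi(X)/\Phi(\xi).
$$

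Then $X'\le X$. Concavity of $\log\Phi$ also gives $\xi'-X'\le\xi-X$. Since $F$ increases, (S5) for $(X,\xi)$ implies (S5) for $(X',\xi')$. Therefore $H(e)/\Phi(e/g)$ is nonincreasing on $(-\infty,0)$, which gives the remaining hypothesis.

Apply Lemma S1 and average over $V$. This proves part (a).

**Step 5: part (b).** By reflection, suppose that $\operatorname{cov}(\widehat L_k,\widehat U_k)>\operatorname{var}(\widehat L_k)$. Then $\operatorname{cov}(\widehat L_k,D_k)>0$. Given $\mathcal E$, the errors $\widehat L_k-L_k$ are therefore independent and identically distributed with a positive mean. By the law of large numbers, $(\widehat L-\pi)/K$ tends to this mean in conditional probability. On the other hand, $\widehat C\sigma_L\le C(0)\sigma_L=O(\sqrt K)$ on $\mathcal E$. The lower confidence limit exceeds $\pi$ with conditional probability tending to one. $\square$

### S3. Proofs of Theorems 2 and 3

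Scale so that $\max(\sigma_L,\sigma_U)=1$. Let $\sigma$ be the smaller standard error, and let $\rho$ be the correlation of $\widehat L$ and $\widehat U$. Condition (b) of Theorem 2 is then $\rho\le\sigma$. Put

$$
u=\frac{\widehat L-\pi}{\sigma_L},\qquad
v=\frac{\pi-\widehat U}{\sigma_U},\qquad
D=-\sigma_Lu-\sigma_Uv.
$$

The variables $u$ and $v$ have unit variances, correlation $-\rho$, and means $-a$ and $-b$ with $a,b\ge0$. Noncoverage is the union of $\{u>C(D)\}$ and $\{v>C(D)\}$. These events are disjoint, because the interval has positive length $C^*(D)+\sigma C(D)$. Their union is open in $(u,v)$. By the portmanteau theorem, it suffices to prove upper bounds on its probability for $|\rho|<1$.

We use throughout the variable $W=-v-\rho u$. It is independent of $u$ and has distribution $N(b+\rho a,\nu^2)$, where $\nu=\sqrt{1-\rho^2}$.

**Step 1: equal bounds.** By reflection, take $\sigma_L=1$ and $\sigma_U=\sigma$. By (S1), the two noncoverage events are

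$$
\mathcal A=\{u>z,\ -v>u^*/\sigma\},
\qquad
\mathcal B=\{v>z,\ -u>v^*-(1-\sigma)v\}. \tag{S6}
$$

Suppose that $a=b=0$. Condition on $u=x$ in $\mathcal A$ and on $v=x^*$ in $\mathcal B$. Since the involution preserves $\phi(x)\,dx$,

$$
\operatorname{pr}(\mathcal A\cup\mathcal B)=
\int_z^\infty\left[
\bar\Phi\left(\frac{x^*/\sigma-\rho x}{\nu}\right)+
\bar\Phi\left(\frac{x-(1-\sigma+\rho)x^*}{\nu}\right)
\right]\phi(x)\,dx.
$$

The two numerators sum to $(1-\rho)x+(\sigma+1/\sigma-1-\rho)x^*\ge0$. The bracket is therefore at most one, and the integral is at most $\alpha$. This proves Theorem 2(a).

**Step 2: the parameter at the less precisely estimated bound.** Let $\sigma_L=1$, $\sigma_U=\sigma<1$ and $a=0$. We show that the error rate is at most $\alpha$ for every $\rho$ and every $b\ge0$. Define

$$
H(e)=\operatorname{pr}(\mathcal A\cup\mathcal B\mid W=e)-\alpha.
$$

Step 1 gives $E\{H(\nu Z)\}\le0$. It remains to check the two sign conditions of Lemma S1. Given $W=e$, we have $v=-e-\rho u$.

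*Suppose that $\rho\le0$.* If $e\ge0$, then $v>z$ implies $u\ge v$, whereas $\mathcal B$ requires $u<v$. Thus $\mathcal B$ is empty, and $H(e)\le\operatorname{pr}(u>z)-\alpha=0$. If $e<0$, then $\mathcal A$ is empty. The set of $u$ in $\mathcal B$ grows as $e$ decreases, because $v^*-(1-\sigma)v$ is decreasing in $v$. Both sign conditions follow.

*Suppose that $\rho>0$.* Then $\mathcal A=\{u>x\}$, where $x>z$ solves $x^*/\sigma-\rho x=e$. This solution increases as $e$ decreases. The event $\mathcal B$ is an open half-line in $u$, unbounded below. Therefore $H(e)>0$ exactly when $u=-x^*$ belongs to $\mathcal B$. At that point $v$ equals

$$
v_0=\rho x^*-e=\rho x-(1/\sigma-\rho)x^*.
$$

Using $\bar\Phi(x)+\bar\Phi(x^*)=\alpha$, we find that $H(e)>0$ if and only if

$$
v_0>z
\quad\text{and}\quad
\int_{v_0}^{x}\phi<\int_{x^*}^{x^*+(1-\sigma)v_0}\phi. \tag{S7}
$$

If $e\ge0$, then $v_0\le x^*$ and $x-v_0\ge(1-\sigma)x^*\ge(1-\sigma)v_0$. When $v_0>z$, the first interval of integration lies in $(0,\infty)$, starts no later than the second, and is at least as long. Hence (S7) fails.

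Now suppose that (S7) holds, and increase $x$. Then $x^*$ decreases and $v_0$ increases, so the second integral increases. The derivative of the first integral is

$$
\phi(x)\phi(v_0)\left\{
\frac1{\phi(v_0)}-\frac{\rho}{\phi(x)}-\frac{1/\sigma-\rho}{\phi(x^*)}
\right\}.
$$

This is nonpositive. Indeed, $1/\phi$ is convex and increasing on $(0,\infty)$, while $1/\sigma-\rho\ge1-\rho$ and $0<v_0\le\rho x+(1-\rho)x^*$. Thus (S7) continues to hold as $e$ decreases, and Lemma S1 applies.

**Step 3: the parameter at the more precisely estimated bound.** Let $\sigma_L=\sigma\le1=\sigma_U$. Then $D=W+\kappa u$ with $\kappa=\rho-\sigma$. Given $W=e$, noncoverage means that $u$ belongs to

$$
\mathcal N_\kappa(e)=\{u:u>C(e+\kappa u)\}\cup\{u:\sigma u<-C^*(e+\kappa u)\}. \tag{S8}
$$

The first set contains only positive numbers and the second only negative numbers. Since $C$ decreases and $C^*$ increases, $\mathcal N_\kappa(e)$ grows with $\kappa$.

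Take $a=0$, so that $u$ is standard normal. The set $\mathcal N_0(e)$ has probability $\bar\Phi\{C(e)\}+\bar\Phi\{C^*(e)/\sigma\}\le\alpha$. The error rate is therefore at most $\alpha$ when $\rho\le\sigma$.

In general $\kappa\le1-\sigma$. By (2.3),

$$
\mathcal N_{1-\sigma}(e)=(-\infty,-y)\cup(x,\infty),
$$

where $x$ and $y$ solve (4.1). The error rate is thus at most $\sup_{e\in\mathbb R}\beta(e,\sigma)$. For each $e\ge0$, the value $\beta(e,\sigma)$ is attained by taking $\rho=1$ and $b=e$.

**Step 4: the parameter between the bounds.** Again take $\sigma_L=\sigma\le1=\sigma_U$.

If $\rho\le\sigma$, put $\lambda=\sigma(\sigma-\rho)/(1+\sigma^2-2\rho\sigma)$. Then $0\le\lambda\le\sigma$, because the inequality $\sigma-\rho\le1+\sigma^2-2\rho\sigma$ is linear in $\rho$ and holds at $\rho=-1$ and $\rho=\sigma$. The variable $N=\widehat L+\lambda D$ is independent of $D$, and

$$
\mathrm{CI}=\big[N-\lambda C^*(D)-(\sigma-\lambda)C(D),\ N+(1-\lambda)C^*(D)+\lambda C(D)\big].
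$$

By Lemma S2, the error rate is largest at $\pi=L$ or $\pi=U$. Steps 2 and 3 now prove Theorem 2(b).

If $\rho>\sigma$, then $\kappa>0$, and the complement of $\mathcal N_\kappa(W)$ is an interval containing zero. Vary $(a,b)\in[0,\infty)^2$ with $b+\rho a$ fixed. This leaves the distribution of $W$ unchanged. By Lemma S2, the error rate is largest when $a=0$ or $b=0$. Steps 2 and 3 therefore bound it by $\max\{\alpha,\sup_{e\in\mathbb R}\beta(e,\sigma)\}$.

**Step 5: negative values of $e$ do not matter.** From now on $\alpha\le\bar\Phi(1)$, so that $z\ge1$. Put $\eta=1-\sigma$ and $p=y-e$. Equation (4.1) becomes

$$
x^*=x+e+\eta x,\qquad p^*=(1-\eta)y. \tag{S9}
$$

If $\eta=0$, then $y=x^*$ and $\beta=\alpha$. Suppose that $\beta(e,\sigma)>\alpha$. Then $\eta>0$ and $y<x^*$. In particular $p^*<x^*$, so $p>x$.

If $e\le0$, then (S9) gives

$$
p<(1+\eta)x,\qquad p^*<(1-\eta)x^*\le(1-\eta^2)x<x.
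$$

Thus $x^*/p^*>1/(1-\eta)>p/x$. On the logarithmic scale, $[p^*,x^*]$ starts earlier than $[x,p]$ and is longer. Since $r\phi(r)$ decreases for $r\ge1$, it follows that $\int_{p^*}^{x^*}\phi>\int_x^p\phi$. But the involution makes these two integrals equal. Hence $e>0$.

Together with Steps 3 and 4, this identifies the worst-case error rate as $\alpha^\dagger$.

**Step 6: the upper bound on $\alpha^\dagger$.** Continue to suppose that $\beta(e,\sigma)>\alpha$. Since $e>0$, we have $x<p<y<x^*$, and hence $p^*>x$.

Let $\psi=-\log\bar\Phi$ and $h=\psi'$. The normal hazard $h$ is increasing. The ratio $h(r)/r$ is decreasing for $r>0$, because

$$
\frac r{h(r)}=\int_0^\infty\exp\{-t-t^2/(2r^2)\}\,dt.
$$

Convexity of $\psi$ and $x<p$ give

$$
\psi(x+e)-\psi(x)\le\psi(y)-\psi(p). \tag{S10}
$$

For $0\le t\le\eta$, we have $x+e+tx\le y+tx\le(y/x)(p^*+ty)$. As $y/x>1$, the two properties of $h$ imply $x\,h(x+e+tx)\le y\,h(p^*+ty)$. Integrating over $t$ and using (S9),

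$$
\psi(x^*)-\psi(x+e)\le\psi(y)-\psi(p^*). \tag{S11}
$$

Adding (S10) and (S11) gives

$$
\bar\Phi(y)^2\le\bar\Phi(p)\bar\Phi(p^*)\frac{\bar\Phi(x^*)}{\bar\Phi(x)}
\le\frac{\alpha^2}{4}\,\frac{\bar\Phi(x^*)}{\bar\Phi(x)}.
$$

Write $\bar\Phi(x)=\omega\alpha$. Since $x<x^*$, we have $1/2<\omega<1$. We obtain

$$
\frac{\beta(e,\sigma)}{\alpha}\le f(\omega):=\omega+\frac12\sqrt{\frac{1-\omega}{\omega}}.
$$

Now $f(1/2)=f(1)=1$, and the stationary points of $f$ solve $16\omega^3(1-\omega)=1$. With $\tau=2\omega$, this equation is

$$
(\tau-1)(\tau^3-\tau^2-\tau-1)=0.
$$

There is one stationary point in $(1/2,1)$, at which $f=\tau/2+1/(2\tau^2)=c_0>1$. Hence $\alpha^\dagger\le c_0\alpha$.

**Step 7: the lower bounds on $\alpha^\dagger$.** Fix $e>0$. At $\eta=0$ we have $\beta=\alpha$ and $1<x<x^*=y$. Implicit differentiation of (4.1) gives

$$
\frac{\partial\beta}{\partial\eta}\bigg|_{\eta=0}
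=\frac{\phi(x^*)\{x\phi(x)-x^*\phi(x^*)\}}{\phi(x)+\phi(x^*)}>0.
$$

Thus $\alpha^\dagger>\alpha$.

For the limit, fix $\omega\in(1/2,1)$. Define $x$ and $m$ by $\bar\Phi(x)=\omega\alpha$ and $\bar\Phi(m)=\alpha/2$. Let $y>m$ solve

$$
x^*-x=(y-m)(1+x/y).
$$

The right side increases from zero to infinity, so the solution exists. Then (4.1) holds with $e=y-m$ and $\sigma=m/y$.

As $\alpha\to0$, we have $m\to\infty$ and $\bar\Phi(m+r/m)/\bar\Phi(m)\to\exp(-r)$, locally uniformly in $r$. Therefore $x-m\to0$ and $m(x^*-x)\to\log\{\omega/(1-\omega)\}$. Since $0<y-m<x^*-x$, we also have $x/y\to1$. Consequently

$$
m(y-m)\to\frac12\log\frac{\omega}{1-\omega},
\qquad
\frac{\beta(e,\sigma)}{\alpha}\to f(\omega).
$$

Taking $\omega=\tau/2$ completes the proof of Theorem 3. $\square$

### S4. Proof of Theorem 4

Take any sequence of members of $\mathcal P_n$. It suffices to show that every subsequence has a further subsequence along which both coverage probabilities have limits at least $1-\alpha$.

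Choose a further subsequence along which the active groups $q_k$ and $r_k$ in (2.1) are constant, and the weights, group probabilities and bounds converge. We may also assume that

$$
\sqrt n\,w_k(\pi_k-L_k)\to a_k\in[0,\infty],
\qquad
\sqrt n\,w_k(U_k-\pi_k)\to b_k\in[0,\infty].
$$

By condition 1, all groups are nonempty with probability tending to one, and all sample proportions have errors $O_p(n^{-1/2})$. Condition 2 then gives $\widehat q_k=q_k$ and $\widehat r_k=r_k$ for all $k$, with probability tending to one. The central limit theorem for bounded triangular arrays yields

$$
\sqrt n\,w_k(\widehat L_k-L_k,\widehat U_k-U_k)\Rightarrow(\xi_k,\zeta_k),
$$

jointly in $k$. The limits are independent centered normal pairs with positive variances. They satisfy (3.1), by independence if $q_k\ne r_k$ and by (5.1) otherwise. Also, $\sqrt n\,\widehat\sigma_L$ and $\sqrt n\,\widehat\sigma_U$ converge in probability to the standard deviations of $\sum_k\xi_k$ and $\sum_k\zeta_k$.

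Consider the limit model with parameter zero and estimated bounds $(\xi_k-a_k,\zeta_k+b_k)$, setting $C(\infty)=z$. With $u$ and $v$ as in Section S3, the coverage indicator is continuous in the errors, the standard errors and the extended real numbers $a_k,b_k$, except where $u=\widehat C$ or $v=\widehat C$. These exceptions have probability zero. For finite total width, condition on the component of $D$ independent of $u$. Strict convexity of $C$ leaves at most two solutions of $u=\widehat C$, and the same argument applies to $v$. For infinite total width, $\widehat C=z$ is constant.

The indicator of the $k$th check is also almost surely continuous, unless $\zeta_k-\xi_k$ is degenerate and $a_k=b_k=0$. That case requires $q_k=r_k$. The check then passes automatically, both in the limit and in every sample with correctly selected groups.

It follows that the probabilities of coverage, of $\mathcal E$, and of their intersection converge to those in the limit model. The limiting probability of $\mathcal E$ is at least $2^{-K}$, so the conditional coverage converges as well.

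If all $a_k$ and $b_k$ are finite, Theorems 1(a) and 2(b) bound the two limits below by $1-\alpha$. Otherwise, replace each infinite value by $M$, apply those theorems, and let $M\to\infty$ using the same continuity. $\square$

## References

Andrews, D. W. K. and Kwon, S. (2024). Misspecified moment inequality models: Inference and diagnostics. *Review of Economic Studies* **91**, 45–76.

Arpino, B., De Cao, E. and Peracchi, F. (2014). Using panel data for partial identification of human immunodeficiency virus prevalence when infection status is missing not at random. *Journal of the Royal Statistical Society, Series A* **177**, 587–606.

Bugni, F. A., Gao, M., Obradović, F. and Velez, A. (2024). On the power properties of inference for parameters with interval identified sets. arXiv:2407.20386.

Chernozhukov, V., Lee, S. and Rosen, A. M. (2013). Intersection bounds: Estimation and inference. *Econometrica* **81**, 667–737.

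de Chaisemartin, C. and D'Haultfœuille, X. (2024). Under the null of valid specification, pre-tests cannot make post-test inference liberal. Working paper.

Imbens, G. W. and Manski, C. F. (2004). Confidence intervals for partially identified parameters. *Econometrica* **72**, 1845–1857.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jiang, Z. and Ding, P. (2018). Using missing types to improve partial identification with application to a study of HIV prevalence in Malawi. *Annals of Applied Statistics* **12**, 1831–1852.

Karlin, S. (1968). *Total Positivity, Volume I*. Stanford University Press.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: Facts and fiction. *Econometric Theory* **21**, 21–59.

Manski, C. F. (2003). *Partial Identification of Probability Distributions*. Springer.

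Stoye, J. (2009). More on confidence intervals for partially identified parameters. *Econometrica* **77**, 1299–1315.

Stoye, J. (2020). A simple, short, but never-empty confidence interval for partially identified parameters. arXiv:2010.10484.
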